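# Learning from Order Alone: SGD on Data Streams in ReLU Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an autoencoder learn features that leave no trace in its training distribution? We show that it can when the data arrive unshuffled. We study a minimal-width, tied-weight ReLU autoencoder with weight decay, trained by plain SGD on independent clips of correlated frames. Each frame is a symmetric low-dimensional signal with isotropic covariance, plus high-dimensional Gaussian noise. For large dimension $d$ and small step size, we prove that SGD moves along the global minimizers according to an explicit *trace rule*, although the loss has no temporal term. From a small random antipodal initialization, $O(d\log^4 d)$ frames suffice to follow this rule for any fixed time.

For Gaussian sources, no method can identify the source axes from independent frames. SGD on the stream nevertheless recovers all of them, provided the noise is positively correlated in time and the sources have distinct, collinear autocorrelation profiles. Collinearity is automatic for two sources, for pairs of frames and for exchangeable views. For a well-separated four-component Gaussian mixture, we give a closed formula for the learned angle in terms of the correlation time of the noise. Every angle can occur with the same loss, from the mean-aligned one to one at which every linear probe fails on XOR.

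## 1 Introduction

The theory of shallow autoencoders has mostly explained which *subspace* they learn. Linear models recover principal components (Baldi & Hornik, 1989), and nonlinear ones often do the same (Nguyen, 2021; Refinetti & Goldt, 2022). Anonymous (2026) showed that SGD can also choose a *basis* of that subspace. On a four-component Gaussian mixture (4-GMM), a ReLU autoencoder started near its global minimizers slowly turns its neurons toward the cluster means. Like the general theory of late-stage SGD (Blanc et al., 2020; Li et al., 2022), that result uses independent samples and a vanishing step size in fixed dimension.

Independence limits what any such mechanism can achieve. If the signal is an isotropic Gaussian, the data distribution is invariant under rotations of the sources, so no learner can find their axes. In experiments on such data, ReLU autoencoders wander among orientations (Pashakhanloo & Zavatone-Veth, 2026a). Time dependence restores identifiability, and many objectives have been designed to exploit it (Tong et al., 1991; Wiskott & Sejnowski, 2002; Hyvärinen & Morioka, 2017). The reconstruction loss, however, looks at one frame at a time. ***Can SGD on a static loss learn from the order of its data?***

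> If two streams have the same law at every step, and hence the same population loss, which features does SGD select on each? How many samples does the selection take?

We answer both questions for the autoencoder of Anonymous (2026). The weights on the noise coordinates vanish at every global minimizer, but under SGD they act as a short-term memory. Each frame stores its hidden code there, with its noise vector as the key. A later frame with similar noise retrieves that code, and the ordinary gradient step then associates the two frames.

**Main technical contributions.**

**(A)** Theorem 3.1 identifies the slow dynamics on a stream, for any fixed signal dimension. From a warm start it holds for step sizes of order $1/d$, so the slow phase takes $O(d)$ frames. From a small random antipodal start, the whole run takes $O(d\log^4 d)$ frames.

**(B)** Theorem 3.2 proves that SGD separates Gaussian sources with distinct, collinear autocorrelation profiles when the noise is positively correlated. To our knowledge, this is the first proof that a plain autoencoder learns features that are unidentifiable from its training distribution.

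**(C)** Theorem 3.3 shows that mean alignment on the well-separated 4-GMM depends on the samples being independent. Correlating only the discarded noise moves the features to any prescribed angle. Section 5 gives the downstream consequences.

**(D)** These results rest on a reduction theorem for dependent data whose constants do not depend on $d$ (Theorem B.1). It is not specific to our architecture and does not need a $C^3$ loss.

## 2 Data Streams and the Manifold of Global Minima

### 2.1 Autoencoder and training setup

Fix a signal dimension $r\ge2$, a clip length $K\ge 1$ and a noise level $\sigma>0$. Let $n=d-r$ and let $[Q,Q_\perp]\in \mathrm O(d)$ with $Q\in\mathbb R^{d\times r}$. A *frame* is $x=Qz+Q_\perp\varepsilon$. The stream consists of i.i.d. *clips* $(x_1,\dots,x_K)$ with the following properties.

**(D1)** The signal $(z_1,\dots,z_K)$ has a positive $C^\infty$ density $q$ that does not depend on $d$. The density and each of its derivatives are $O(e^{-c\|\cdot\|^2})$ for some $c>0$. All $z_j$ have the same law, which is invariant under $z\mapsto-z$ and has covariance $\lambda_sI_r$.

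**(D2)** The noise $(\varepsilon_1,\dots,\varepsilon_K)$ is independent of the signal. Each $\varepsilon_j$ has law $\mathcal N(0,\sigma^2I_n)$, and $\mathbb E\,\varepsilon_i^\top\varepsilon_j=n\sigma^2c_{ij}$ for fixed numbers $c_{ij}$.

For example, a background that is frozen during a clip gives $c_{ij}=1$. With $\phi(t)=\max(t,0)$ and $W\in\mathbb R^{d\times2r}$, the sample loss is

$$\tfrac12\|x-W\phi(W^\top x)\|^2+\tfrac\lambda2\|W\|^2,\qquad \sigma^2<\lambda<\lambda_s .$$

Its mean is $L(W)$, and all matrix norms are Frobenius norms. SGD takes one step of size $\eta$ per frame, in order of arrival. We write $W_k$ for the iterate after $k$ clips. Constants may depend on $r,K,q,\sigma,\lambda$ and $(c_{ij})$, but never on $d$ or $\eta$.

### 2.2 Global minimizers

Put $\rho^2=1-\lambda/\lambda_s$ and $W(R)=\rho[QR,-QR]$.

**Fact 2.1** (Anonymous, 2026, Proposition B.6). *Up to permutation of the neurons, the global minimizers of $L$ are exactly the matrices $W(R)$ with $R\in\mathrm O(r)$.*

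All of them compute the same function. They differ in their hidden code, which up to the factor $\rho$ is

$$h_R(z)=\phi([R,-R]^\top z)\in\mathbb R^{2r}.$$

## 3 Main Results: Implicit Bias of SGD on a Stream

Write $h_j=h_R(z_j)$ and define

$$M=\mathbb E\,h_1h_1^\top,\qquad \Gamma=\frac1K\sum_{i,j}c_{ij}\,\mathbb E\,h_ih_j^\top,\qquad \kappa=\frac{\lambda-\sigma^2}{\rho^2}+\frac{\sigma^2}{2}>0 .$$

Let $\Pi=\Pi(R)$ solve $(M+\kappa I)\Pi+\Pi(M+\kappa I)=\Gamma$. Define a tangent vector field $b$ on $\mathrm O(r)$ by

$$\langle b(R),X\rangle=\frac1K\sum_{j=1}^K\mathbb E\Big\langle \partial_Xh_j,\ \sum_{i<j}c_{ij}h_i-\Pi h_j\Big\rangle,\qquad X\in T_R\mathrm O(r).\tag{1}$$

The first term pulls the current code toward a weighted trace of earlier codes, as in the learning rule of Földiák (1991). The second acts as lateral inhibition. Let $R(t)$ solve $\dot R=b(R)$ with $R(0)=R_0$. The slow time after $k$ clips is

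$$t_k=\tfrac12(2-\rho^2)^2\sigma^2\,\eta^2nKk .$$

**Theorem 3.1 (SGD follows the trace rule).** *In the setting of Section 2.1, for all $T,\gamma>0$ there are $\delta_0>0$ and $d_0$ such that the following hold for $d\ge d_0$.*

*(Warm start.) Suppose $\eta d\le\delta_0$ and $\|W_0-W(R_0)\|\le\delta_0$. With probability at least $1-\gamma$,*

$$\|W_k-W(R(t_k))\|\le\gamma\qquad\text{whenever }t_k\le T .$$

*(Random start.) Suppose $\eta d\log^2d\le\delta_0$ and $W_0=[U,-U]$, where $U$ has i.i.d. $\mathcal N(0,d^{-2})$ entries. Then the same conclusion holds for $\gamma\le t_k\le T$. Here $R_0$ is the orthogonal polar factor of $Q^\top U$, which is Haar distributed.*

We say that SGD *selects* a set $\mathcal S\subset\mathrm O(r)$ *to accuracy $\gamma$* if there are $T,\delta_0,d_0$ with the following property. For $d\ge d_0$ and $\eta d\log^2d\le\delta_0$, from the random start, the first iterate with $t_k\ge T$ is within $\gamma$ of $W(\mathcal S)$ with probability at least $1-\gamma$. At the largest permitted step size, this takes $O(d\log^4d)$ frames.

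**Gaussian sources.** Let the signal be a nondegenerate Gaussian vector whose $r$ coordinate processes, the *sources*, are independent. Assume that all $c_{ij}\ge0$, and put $\mathcal I=\{(i,j):i<j,\ c_{ij}>0\}$. The *profile* $\omega_\alpha\in(-1,1)^{\mathcal I}$ of source $\alpha$ lists its correlations between frames $i$ and $j$ for $(i,j)\in\mathcal I$. Let $\mathcal P$ be the set of signed permutation matrices. At a point of $W(\mathcal P)$, each pair of neurons responds to exactly one source.

**Theorem 3.2 (Source separation from order alone).** *Suppose the $r$ profiles are distinct.*

1. *The field $b$ is the gradient of $\frac1{2K}\sum_{i<j}c_{ij}\mathbb E\langle h_i,h_j\rangle$. The set of global maximizers is exactly $\mathcal P$, and it attracts a neighborhood of itself.*
2. *If the profiles also lie on an affine line, then $R(t)$ converges to a point of $\mathcal P$ for almost every $R_0$, and SGD selects $\mathcal P$ to every accuracy $\gamma>0$.*

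The profiles are automatically collinear in each of these cases:

- there are two sources;
- clips have two frames;
- the signal is exchangeable across frames, as for conditionally i.i.d. views of one scene;
- the sources are stationary and the noise is correlated only between neighboring frames.

Both the stream and the nonlinearity are needed. Replacing $Q$ by $QO$, for a Haar matrix $O\in\mathrm O(r)$, does not change the law of a frame. So any procedure that sees only independent frames, or only $L$, has an output independent of $O$. For a tied linear autoencoder, SGD commutes with rotations of the hidden layer. From a Gaussian start its orientation therefore stays uniformly distributed on every stream.

**The 4-GMM.** Let $r=2$, and let $z_1,\dots,z_K$ be *independent* draws from the equal mixture of $\mathcal N(\pm se_1,\sigma^2I)$ and $\mathcal N(\pm se_2,\sigma^2I)$. Each frame then has the law studied by Anonymous (2026). Only the noise is correlated, with correlation time $\tau=\frac1K\sum_{i,j}c_{ij}$. For $\theta\in[0,\pi/4]$, let $\mathcal S_\theta$ consist of those $R$ whose columns make angle $\theta$ with the nearest cluster mean.

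**Theorem 3.3 (The discarded noise sets the angle).** *Fix $s$, $\lambda\in(0,s^2/2)$ and $(c_{ij})$ with $\tau\ge1$. Define $\theta_*\in[0,\pi/4]$ by*

$$\sin2\theta_*=\min\Big\{1,\ \frac{\tau-1}{\tau+1}\cdot\frac{s^2+2\lambda}{s^2-2\lambda}\Big\}.$$

*For every $\gamma>0$ and all sufficiently small $\sigma>0$, SGD selects $\mathcal S_{\theta_*}$ to accuracy $\gamma$. If $\tau=1$, this holds for every $\sigma^2\in(0,\lambda)$.*

As $\tau$ grows from $1$ to $s^2/(2\lambda)$, the features move from the cluster means to the diagonals. The case $\tau=1$ is a high-dimensional version of the main theorem of Anonymous (2026). It adds a random start and a near-linear sample bound, and it needs no smallness of $\sigma$ beyond $\sigma^2<\lambda$.

## 4 Proof Outline: Reduction of SGD to a Trace Rule

Split $W$ into its signal rows $A=Q^\top W$ and its noise rows $B=Q_\perp^\top W$. The small parameter is $\delta=\eta n$.

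**Phase 1: finding the manifold.** At the random start, $\|A\|$ is smaller than $\|B\|$ by a factor of order $\sqrt d$. Correlations within a clip shift the preactivations by about $\delta\|B\|$, which can far exceed $\|A\|$. We show that the symmetry of the signal cancels this effect in expectation, up to a *relative* error $O(\sqrt\delta)$ in the growth of $A$. Hence $A$ keeps its antipodal form during $O(\eta^{-1}\log d)$ steps of growth, and SGD arrives near $W(R_0)$.

**Phase 2: the slow drift.** Near the manifold, the step on frame $i$ adds about $\eta\rho(2-\rho^2)\varepsilon_ih_i^\top$ to $B$. Since $\varepsilon_i^\top\varepsilon_j$ has mean $n\sigma^2c_{ij}$, the preactivation of frame $j$ is shifted on average by

$$\rho(2-\rho^2)\sigma^2\delta\sum_{i<j}c_{ij}h_i .$$

This produces the first term of (1). The stored codes also accumulate, until the Gram matrix $B^\top B$ is on average $(2-\rho^2)^2\sigma^2\delta\,\Pi$. The curvature of $L$ in $B$ is $\rho^2(M+\kappa I)$, and its dependence on $R$ produces the second term.

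Two points make this rigorous uniformly in $d$. First, we expand only the finite-dimensional statistics $(A,B^\top B)$. They move by $O(\eta)$ per clip, so Taylor errors are $O(\eta^2)$, against a drift of order $\eta^2n$. Second, sample gradients are discontinuous, so we integrate out the newest signal $z_j$ before expanding in the shift.

## 5 Discussion

**Effect on downstream tasks.** The selected orientations have the same reconstruction loss as all others, but not the same value to a probe.

**Proposition 5.1.**

1. *For Gaussian sources, consider the best affine predictor of the magnitude of the first source from $h_R$. It explains all of the variance if $R\in\mathcal P$. For Haar-distributed $R$, it explains on average at most a fraction $3/(r+2)$.*
2. *For the 4-GMM with XOR labels and $R\in\mathcal S_{\pi/4}$, every affine classifier on $h_R$ has error at least $1/4$.*

On $\mathcal S_0$, some probe has XOR error at most $3e^{-s^2/(8\sigma^2)}$ (Anonymous, 2026, Proposition E.1). So order can create useful features, and it can also destroy them. If $\lambda\ge s^2/4$, using each noise vector for two consecutive frames already gives $\theta_*=\pi/4$.

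**What determines the implicit bias.** For fixed $s,\lambda,\sigma$, the streams in Theorem 3.3 share the loss, its Hessian, and the law of the sample gradient at every parameter value. No principle based only on those objects, such as flatness, can predict the features learned from dependent data.

**Limitations.** We use minimal width, an antipodal start, orthogonal mixing, and fixed $r$ and $K$. Global convergence is proved only for collinear profiles. We do not know whether other profiles can create spurious local maxima.

## Appendix Overview

Appendix A covers further literature. Appendix B proves the general reduction theorem. Appendix C applies it to the autoencoder and treats the random start. Appendix D analyzes the limiting flow.

## A Additional Related Work

**Late-stage SGD.** Limits along a manifold of minimizers go back to Katzenberger (1991) and were developed for learning by Li et al. (2022) and Shalova et al. (2024). We take from Anonymous (2026) the use of the nearest-point projection, tangential regularity and a quadratic corrector. Summary statistics at step size $1/d$ are standard for independent samples (Saad & Solla, 1995; Ben Arous et al., 2022). Pashakhanloo & Zavatone-Veth (2026b) derive a scale drift in linear autoencoders whose speed is also proportional to the discarded variance. Ghosh et al. (2023) show that batch size affects the feature learned by one neuron. Antipodal initialization appears in Balduzzi et al. (2017).

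**Learning from order.** Nichol et al. (2018) observed that consecutive SGD steps increase the inner products between their gradients. The term $J$ below is a high-dimensional form of that effect. In supervised learning, reusing samples can help (Dandi et al., 2024) and adversarial ordering can hurt (Shumailov et al., 2021). Cornacchia et al. (2026) exploit random-walk data through a temporal-difference loss.

The potential in Theorem 3.2 is a temporal coherence objective of the kind proposed by Hurri & Hyvärinen (2003), and is related to the joint diagonalization criterion of Belouchrani et al. (1997). Those works optimize their objectives explicitly, just as Ba et al. (2016) build a fast-weight memory explicitly. Here both the objective and the memory arise from unmodified SGD.

## B Implicit Bias of SGD on a Stream in High Dimension

### B.1 General setting and assumptions

The parameters are $w=(A,B)\in\mathbb R^p\times\mathbb R^{n\times m}$, with $p,m$ fixed and $n\ge m$. Up to a parameter-free term, the sample loss is a fixed function $\ell(A,G,\xi;z)$ evaluated at $G=B^\top B$ and $\xi=B^\top\varepsilon$. This form covers networks whose input layer is linear, and autoencoders whose output layer is linear too. Write $\ell_A$, $\ell_G$ (symmetric) and $a=\ell_\xi$ for the partial gradients. One SGD step is

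$$A\leftarrow A-\eta\ell_A,\qquad B\leftarrow B-\eta(\varepsilon a^\top+2B\ell_G).\tag{2}$$

The data satisfy (D1) and (D2), and $q_j$ is the density of $(z_1,\dots,z_j)$. Let $\Theta\subset\mathbb R^p$ be open.

**(P1)** The functions $\ell,\ell_A,\ell_G,a$ are polynomially bounded. For each $A\in\Theta$ and almost every $z$, the map $a(\cdot\,;z)$ is continuous at $(A,0,0)$.

**(P2)** The function $\Lambda_j=\int\ell(A,G,\xi;z_j)\,q_j(z_1,\dots,z_j)\,dz_j$ is $C^2$ in $(A,G,\xi)$ for $A\in\Theta$. Its first derivatives are the integrals of $\ell_A,\ell_G,a$. Its second derivatives are at most $C(1+\|G\|+\|\xi\|)^Ce^{-c\|z_{<j}\|^2}$, locally uniformly in $A$.

The population loss $L(A,B)=\mathbb E\,\Lambda_1(A,B^\top B,B^\top\varepsilon)$ is then $C^2$. Since $B^\top\varepsilon\sim\mathcal N(0,\sigma^2G)$, it is a function of $(A,G)$ that does not depend on $n$. Every estimate on $L$ below can therefore be checked at $n=m$, and is uniform in $n$.

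Define the $m\times m$ matrix $H(A)$ by $L(A,B)=L(A,0)+\frac12\operatorname{Tr}(GH(A))+o(\|B\|^2)$. Explicitly,

$$H=2\partial_G\Lambda_1+\sigma^2\partial_\xi^2\Lambda_1\quad\text{at }(A,0,0).$$

With $\bar a_j(A)=a(A,0,0;z_j)$, put

$$\Sigma(A)=\frac1K\sum_{i,j}c_{ij}\,\mathbb E\,\bar a_i\bar a_j^\top,\qquad J(A)=\frac1K\sum_{i<j}c_{ij}\,\nabla_{A'}\mathbb E\langle\bar a_j(A'),\bar a_i(A)\rangle\Big|_{A'=A}.$$

Both are continuous on $\Theta$, by dominated convergence.

**(P3)** $\mathcal M\subset\Theta$ is a compact smooth manifold without boundary. Every point of $\mathcal M\times\{0\}$ is critical for $L$, with positive definite Hessian on the normal space.

Near $\mathcal M$, let $v=\pi(A)$ be the nearest point of $\mathcal M$. Put $\nu=A-v$ and $V=\|\nu\|^2+\|B\|^2$.

**(P4)** The matrices $H,\Sigma$ and the tangential part of $J$ are smooth along $\mathcal M$. For each smooth $f:\mathcal M\to\mathbb R$, uniformly as $V\to0$,

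$$\langle\nabla(f\circ\pi),\nabla_AL\rangle=\tfrac12\operatorname{Tr}\big(G\,\partial_{\nabla f}H(v)\big)+O(\|\nu\|^2)+o(V).$$

Let $P(v)$ solve $HP+PH=\Sigma$, and define a tangent field $\tilde b$ by

$$\langle\tilde b(v),X\rangle=\langle J(v),X\rangle-\tfrac12\operatorname{Tr}(P\,\partial_XH).$$

### B.2 Main theorem

Set $\delta=\eta n$ and $\bar\eta=K\sigma^2\eta\delta$. Let $w_k$ be the iterate after $k$ clips.

**Theorem B.1.** *Assume (P1)–(P4). For all $T,\gamma>0$ there is $\gamma_0>0$ with the following property. If $v(\cdot)$ solves $\dot v=\tilde b(v)$ on $\mathcal M$ and $\delta+1/n+\|w_0-(v(0),0)\|\le\gamma_0$, then*

$$\mathbb P\Big(\max_{k\le T/\bar\eta}\|w_k-(v(k\bar\eta),0)\|>\gamma\Big)\le\gamma .$$

### B.3 The effect of one clip

We write $\Delta$ for the change over one clip. Expectations of increments are conditional on the iterate at the start of the clip.

**Lemma B.2.** *Assume (P1) and (P2). Let $A$ range over a compact subset of $\Theta$, and let $\|B\|\le1$ and $\delta\le1$. Then*

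$$\|\Delta A\|_{L^4}\le C\eta,\qquad \|\Delta G\|_{L^4}\le C\eta(\|B\|+\delta),$$

$$\begin{aligned}\mathbb E\Delta A&=-K\eta\nabla_AL+\bar\eta\,(J(A)+o(1)),\\ \mathbb E\Delta G&=-K\eta\big(B^\top\nabla_BL+(\nabla_BL)^\top B\big)+\bar\eta\,(\Sigma(A)+o(1)).\end{aligned}$$

*The $o(1)$ terms are bounded, and tend to zero uniformly as $\|B\|+\delta+1/n\to0$.*

*Proof.* **1. Pathwise expansion.** Let $B^l$ be column $l$ of $B$. With the convention $0/0=0$, put

$$Y=1+\sum_j\Big(\|z_j\|+\frac{\|\varepsilon_j\|^2}n+\sum_l\frac{|\varepsilon_j^\top B^l|}{\|B^l\|}\Big).$$

Every moment of $Y$ is bounded uniformly in $n$ and $B$. Write $O_*(t)$ for a quantity bounded by $CtY^C$. Put $e_{ij}=\varepsilon_i^\top\varepsilon_j/n$, so that $|e_{ij}|\le Y$ and $\mathbb Ee_{ij}=\sigma^2c_{ij}$.

Within this proof, $(A_j,B_j)$ is the iterate after frame $j$ and $\xi_j=B_{j-1}^\top\varepsilon_j$. Let $a_j$ and $\ell_{G,j}$ be evaluated at $u_j=(A_{j-1},G_{j-1},\xi_j)$ and $z_j$. With $D_j=I-2\eta\ell_{G,j}$, equation (2) gives

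$$B_j^\top\varepsilon_i=D_jB_{j-1}^\top\varepsilon_i-\delta e_{ij}a_j,$$

$$G_j=D_jG_{j-1}D_j-\eta(D_j\xi_ja_j^\top+a_j\xi_j^\top D_j)+\eta\delta e_{jj}a_ja_j^\top .$$

By (P1) and induction on $j\le K$, all of $A_j$, $G_j$, $B_j^\top\varepsilon_i$ and $a_j$ are $O_*(1)$. Substituting back, and using $\eta\le\delta$,

$$\xi_j=B^\top\varepsilon_j-\delta\sum_{i<j}e_{ij}a_i+O_*(\eta),\qquad A_j-A=O_*(\eta),\qquad G_j-G=O_*(\eta\|B\|+\eta\delta).\tag{3}$$

This proves the moment bounds. Define $\Xi=(\ell_A,\ \xi a^\top+a\xi^\top+2G\ell_G+2\ell_GG)$. The increment of $(A,G)$ at frame $j$ is

$$-\eta\,\Xi(u_j;z_j)+(0,\ \eta\delta e_{jj}a_ja_j^\top)+O_*(\eta^2).\tag{4}$$

**2. Expectation.** Put $u_j^0=(A,G,B^\top\varepsilon_j)$. The terms $-\eta\,\mathbb E\,\Xi(u_j^0;z_j)$ sum to the gradient terms of the lemma. The remainder in (4) has mean $\bar\eta\,O(1/n)$.

Both $u_j$ and $u_j^0$ depend only on the noise and on $z_{<j}$. The bounds on $u_j-u_j^0$ hold with the later signals omitted from $Y$. Hence

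$$\mathbb E[\Xi(u_j;z_j)-\Xi(u_j^0;z_j)]=\mathbb E_\varepsilon\int\big[\bar\Xi_j(u_j)-\bar\Xi_j(u_j^0)\big]\,dz_{<j},\qquad \bar\Xi_j=\int\Xi\,q_j\,dz_j,$$

and $\bar\Xi_j$ is $C^1$ by (P2). The event that $\|A_{j-1}-A\|$ exceeds a small fixed constant has probability $O(\eta^4)$ and contributes $O(\eta^2)$. Off that event, apply the mean value theorem and (3). The difference becomes

$$-\delta\Big(\sigma^2\sum_{i<j}c_{ij}\int\partial_\xi\bar\Xi_j(A,0,0)[\bar a_i(A)]\,dz_{<j}+o(1)\Big).\tag{5}$$

To justify the error term, take any sequence of instances with $A\to A_\infty$ and $\|B\|+\delta+1/n\to0$. For almost every fixed $z_{<j}$, the points $u_j$ and $u_j^0$ tend to $(A_\infty,0,0)$ in probability, and $a_i\to\bar a_i(A_\infty)$ in probability. After division by $\delta$, the integrand is at most $CY^Ce^{-c\|z_{<j}\|^2}$. Uniform integrability in the noise and dominated convergence in $z_{<j}$ give (5). In the same way, $\mathbb E\,e_{jj}a_ja_j^\top=\sigma^2\mathbb E\,\bar a_j\bar a_j^\top+o(1)$.

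By equality of the mixed partial derivatives of $\Lambda_j$, the first component of the integral in (5) is $\nabla_{A'}\mathbb E\langle\bar a_j(A'),\bar a_i(A)\rangle$ at $A'=A$. Since $G=0$ and $\xi=0$ there, the second component is $\mathbb E[\bar a_i\bar a_j^\top+\bar a_j\bar a_i^\top]$. Summing (4) over $j$ finishes the proof. ∎

### B.4 Proof of Theorem B.1

Take any sequence of instances along which $\delta+1/n+\|w_0-(v(0),0)\|\to0$. Fix a small $\zeta>0$. Let $N$ be the smaller of $\lfloor T/\bar\eta\rfloor$ and the first $k$ with $V_k\ge\zeta^2$.

Functions of $(A,G)$ defined near the tube $\{V\le\zeta^2\}$ are extended to have bounded first and second derivatives, with $V\ge\zeta^2$ outside the tube. Call a sequence of terms *negligible* if the expected sum of their absolute values over $k<N$ tends to zero.

For such a function $F$, Lemma B.2 and Taylor's formula give, inside the tube,

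$$\mathbb E\Delta F=-K\eta\langle\nabla F,\nabla L\rangle+\bar\eta\big[\langle F_A,J\rangle+\operatorname{Tr}(F_G\Sigma)+o(1)\big].\tag{6}$$

Here $\nabla$ is the gradient in $(A,B)$ and the bracket is evaluated at $(v,0)$. The $o(1)$ term is bounded and vanishes as $V+\delta+1/n\to0$. Since $L$ is $C^2$ and even in $B$,

$$\nabla_AL=\nabla_A^2L(v,0)\nu+o(\sqrt V),\qquad\nabla_BL=BH(v)+o(\sqrt V).\tag{7}$$

**1. Confinement.** By (P3) and (7), $\langle\nabla V,\nabla L\rangle\ge cV$ if $\zeta$ is small. Lemma B.2 gives $\mathbb E(\Delta V)^2\le C\eta^2(V+\delta^2)$. By (6), the bound $\eta\le\delta$ and Young's inequality,

$$\mathbb E\Delta V\le-c\eta V+C\eta\delta,\qquad\mathbb E\Delta(V^2)\le-c\eta V^2+C\eta\delta^2 .$$

Summing over $k<N\le C/(\eta\delta)$ yields

$$\mathbb E\sum_{k<N}\eta V_k\le C,\qquad\mathbb E\sum_{k<N}\eta V_k^2\le C(V_0^2+\delta)\to0 .$$

The supermartingale maximal inequality gives $\mathbb P(\max_{k\le N}V_k\ge t)\le C(V_0^2+\delta)/t^2$. So $\max_{k\le N}V_k\to0$ in probability, and $N=\lfloor T/\bar\eta\rfloor$ with probability tending to one.

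For any $t>0$, a term $o(V)$ is at most $tV+C_tV^2$. The $o(1)$ term in (6) is eventually at most $t+C_tV$. Hence terms of the forms $\eta\,o(V)$ and $\bar\eta\,o(1)$ are negligible.

**2. The displacement $\nu$ does not contribute.** Take $F=\|\nu\|^2$ in (6). The bracket is $o(1)$, and $\langle\nabla F,\nabla L\rangle\ge c\|\nu\|^2-o(V)$ by (7). Summing, and using $F\ge0$ and $F(w_0)\to0$, shows that $\eta\|\nu_k\|^2$ is negligible.

**3. The corrector.** Given a smooth $f$ on $\mathcal M$, let $\chi(v)$ solve $H\chi+\chi H=\frac12\partial_{\nabla f}H$. Take

$$F=f(\pi(A))-\operatorname{Tr}\big(\chi(\pi(A))\,G\big).$$

By (7), $\langle\nabla\operatorname{Tr}(\chi G),\nabla L\rangle=\operatorname{Tr}(G(H\chi+\chi H))+o(V)$. This cancels the main term in (P4), so $\eta\langle\nabla F,\nabla L\rangle$ is negligible. Moreover,

$$\operatorname{Tr}(\chi\Sigma)=\operatorname{Tr}\big(P(H\chi+\chi H)\big)=\tfrac12\operatorname{Tr}(P\,\partial_{\nabla f}H).$$

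Thus $\mathbb E\Delta F=\bar\eta\langle\nabla f,\tilde b\rangle(v)$ up to negligible terms. The martingale part of $F(w_k)$ has total variance at most $C\eta^2T/\bar\eta=O(1/n)$, so it vanishes uniformly by Doob's inequality. Also $F-f\circ\pi=O(V)$.

**4. Conclusion.** Let $f$ run through the ambient coordinates. Then $v_k=\pi(A_k)$ satisfies

$$v_k=v(0)+\bar\eta\sum_{l<k}\tilde b(v_l)+o_{\mathbb P}(1)$$

uniformly in $k\le N$. Since $\tilde b$ is Lipschitz, Grönwall's inequality and step 1 prove the theorem. ∎

## C Application to the ReLU Autoencoder

SGD and the initialization are equivariant under rotations of the input, so we take $[Q,Q_\perp]=I$. With preactivation $p=A^\top z+\xi$, the sample loss is $\frac12\|x\|^2$ plus

$$\ell=-\|\phi(p)\|^2+\tfrac12\phi(p)^\top(A^\top A+G)\phi(p)+\tfrac\lambda2(\|A\|^2+\operatorname{Tr}G).$$

Its partial gradients are

$$a=-2\phi(p)+\operatorname{diag}(\mathbf 1_{p>0})(A^\top A+G)\phi(p),\qquad2\ell_G=\phi(p)\phi(p)^\top+\lambda I,\qquad\ell_A=za^\top+2A\ell_G.\tag{8}$$

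Let $\Theta$ be the set of matrices $A$ with no zero column, and let $\mathcal M=\{\rho[R,-R]:R\in\mathrm O(r)\}$.

### C.1 Verification of the assumptions and the warm start

**(P1)** is immediate from (8).

**(P2).** Let $g$ be continuous with $|g(z)|\le C_0e^{-c\|z\|^2}$, and put $\hat z=(z,1)$. Consider

$$\int\phi(w^\top\hat z)\,\phi(w'^\top\hat z)\,g(z)\,dz,$$

where the $z$-components $w_z,w'_z$ are nonzero. Its gradient in $w$ is the integral of the continuous function $\hat z\,\phi(w'^\top\hat z)g$ over the half-space $\{w^\top\hat z>0\}$. The derivatives of this gradient in $w'$ and in $w$ are

$$\int_{w^\top\hat z>0,\ w'^\top\hat z>0}\hat z\hat z^\top g\,dz\qquad\text{and}\qquad\frac1{\|w_z\|}\int_{w^\top\hat z=0}\hat z\hat z^\top\phi(w'^\top\hat z)\,g\,dS .$$

Both are continuous in $(w,w')$, including at antipodal pairs. Both are at most $CC_0(1+\|w'\|/\|w_z\|)$. Apart from the weight decay, $\Lambda_j$ is a combination of such integrals with polynomial coefficients, and $C_0=O(e^{-c\|z_{<j}\|^2})$. This proves (P2).

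**(P3).** By Fact 2.1, the points of $\mathcal M\times\{0\}$ are critical. The Hessian has no mixed $A$–$B$ block, because $L$ is even in $B$.

For the $B$ block, take $A=\rho[R,-R]$ and $G=0$, and let $l'$ be the antipodal partner of neuron $l$. By (8),

$$a_l=-(2-\rho^2)\phi(p_l)-\rho^2\mathbf 1_{p_l>0}\,\phi(p_{l'}),\qquad p_l+p_{l'}=\xi_l+\xi_{l'} .$$

The last term of $a_l$ is $O(\|\xi\|)$ and is nonzero with probability $O(\|\xi\|)$. So $\partial_\xi^2\Lambda_1=-\frac12(2-\rho^2)I$ at $\xi=0$, and

$$\bar a_j=-\rho(2-\rho^2)h_j,\qquad H=\rho^2(M+\kappa I)\succ0.\tag{9}$$

For the $A$ block we follow Anonymous (2026, Lemma D.2). Splitting the output into its odd and even parts gives

$$L(A,0)=\text{const}+\frac{\lambda_s}2\Big\|\frac{AA^\top}2-\rho^2I\Big\|^2+\frac18\,\mathbb E\big\|A\,|A^\top z|\big\|^2,\tag{10}$$

where $|\cdot|$ acts entrywise. A normal direction has the form $[R(S+E),R(-S+E)]$ with $S$ symmetric. Put $y=R^\top z$ and $D_y=\operatorname{diag}(\operatorname{sgn}y)$. The second derivative of (10) in this direction is

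$$4\lambda_s\rho^2\|S\|^2+\rho^2\,\mathbb E\|(ED_y+D_yE^\top)y\|^2 .$$

Suppose it vanishes. Then $S=0$, and $ED+DE^\top=0$ for every diagonal sign matrix $D$, because $q>0$. Taking $D=I$ shows that $E$ is skew-symmetric. It then commutes with every $D$, so it is diagonal and hence zero.

**(P4).** Left multiplication by $\mathrm O(r)$ is an isometry that acts transitively on $\mathcal M$. So we may use the tubular coordinates $A=R(\rho[I,-I]+\nu')$, where $\nu'$ lies in a fixed normal space and $\|\nu'\|=\|\nu\|$. Substituting $z=Ry$,

$$L=\mathbb E_\varepsilon\int\ell\big(\rho[I,-I]+\nu',G,B^\top\varepsilon;\,y\big)\,q_1(Ry)\,dy .$$

Now $R$ appears only in the smooth density. Apply the computation for (P2) with $g$ equal to an $R$-derivative of $q_1(Ry)$. It shows that every $R$-derivative of $L$ is $C^2$ in $(\nu',B)$, with derivatives that are jointly continuous. In particular $H$ is smooth on $\mathcal M$.

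At $(\nu',B)=0$, the value of $L$ is constant and its gradient vanishes for all $R$. Taylor's formula and evenness in $B$ therefore give

$$\partial_RL=\tfrac12\operatorname{Tr}(G\,\partial_RH)+O(\|\nu\|^2)+o(V),\qquad\partial_{\nu'}L=O(\|\nu\|)+o(\sqrt V).$$

In these coordinates, $\nabla(f\circ\pi)$ has base component $\nabla f+O(\|\nu\|)$ and $\nu'$-component $O(\|\nu\|)$. This gives the expansion in (P4). The substitution $z_j=Ry_j$, with tangent vectors written as $R\Omega$ for skew-symmetric $\Omega$, also shows that $\Sigma$ and the tangential part of $J$ are smooth.

**The drift.** By (9), $\Sigma=\rho^2(2-\rho^2)^2\Gamma$ and $P=(2-\rho^2)^2\Pi$. Also $\frac12\operatorname{Tr}(\Pi\,\partial_XM)=\mathbb E\langle\partial_Xh_j,\Pi h_j\rangle$. Therefore

$$\langle\tilde b,\rho[X,-X]\rangle=\rho^2(2-\rho^2)^2\langle b,X\rangle .$$

Since $\langle\rho[\dot R,-\dot R],\rho[X,-X]\rangle=2\rho^2\langle\dot R,X\rangle$, the flow of $\tilde b$ is $\dot R=\frac12(2-\rho^2)^2b(R)$. Theorem B.1 now gives the warm-start part of Theorem 3.1. ∎

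### C.2 The random start

Put $\mu=\lambda_s-\lambda>0$.

**Lemma C.1.** *If $\|W\|\le1$ and $\delta\le1$, then over one clip*

$$\|\mathbb E\Delta A-K\eta\mu A\|\le C\eta\big(\sqrt\delta\|A\|+\eta\|W\|+\|W\|^3\big),\qquad\mathbb E\|\Delta A\|^2\le C\eta^2\|W\|^2,$$

$$\mathbb E\Delta\|B\|^2\le C\eta\big(\delta\|W\|^2+\|W\|^6\big).$$

*Proof.* We use the notation of the proof of Lemma B.2. By (8), the induction there shows that the intermediate weights, their products with the frames, and the $a_j$ are all $O_*(\|W\|)$. This gives the second bound. It also gives $a_j=-2\phi(p_j)+O_*(\|W\|^3)$, where the preactivation at frame $j$ satisfies

$$p_j=A^\top z_j+B^\top\varepsilon_j+2\delta\sum_{i<j}e_{ij}\phi(p_i)+O_*(\eta\|W\|+\|W\|^3).$$

Define recursively $\tilde p_j=B^\top\varepsilon_j+2\delta\sum_{i<j}e_{ij}\phi(\tilde p_i)$, which depends only on the noise. Since $\phi$ is Lipschitz, induction gives

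$$p_j=A^\top z_j+\tilde p_j+O_*(\delta\|A\|+\eta\|W\|+\|W\|^3).$$

Up to $\eta$ times this error, the increment of $A$ at frame $j$ is $2\eta z_j\phi(A^\top z_j+\tilde p_j)^\top-\eta\lambda A$.

Fix a neuron $l$, with signal part $A^l$. Let $\varphi$ be any real function of the noise. By the symmetry of $z_j$,

$$2\,\mathbb E\,z_j\phi(z_j^\top A^l+\varphi)=\mathbb E\Big[z_j\int_{-z_j^\top A^l}^{z_j^\top A^l}\mathbb P(\varphi>-t)\,dt\Big].$$

For the symmetric variable $\varphi=\varepsilon_j^\top B^l$, this equals $\lambda_sA^l$. Coordinate $l$ of $\tilde p_j$ is $\varepsilon_j^\top B^l+O_*(\delta\|B^l\|)$. By Markov's inequality, the perturbation exceeds $\sqrt\delta\|B^l\|$ with probability $O(\sqrt\delta)$. The Gaussian $\varepsilon_j^\top B^l$ falls in any interval of that length with probability $O(\sqrt\delta)$. (If $B^l=0$, both variables vanish.) So the two distribution functions differ by $O(\sqrt\delta)$, which proves the first bound.

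Finally, the recursion for $G_j$ shows that the increment of $\|B\|^2$ at frame $j$ is

$$4\eta\langle B^\top\varepsilon_j,\phi(W^\top x_j)\rangle-2\eta\lambda\|B\|^2+O_*\big(\eta\delta\|W\|^2+\eta\|B\|\|W\|^3\big).$$

By the symmetry of $x_j$, the first two terms have mean $-2\eta(\lambda-\sigma^2)\|B\|^2$. Young's inequality gives the third bound. ∎

**Proof of Theorem 3.1, random start.** Let $d\to\infty$ and $\delta\log^2d\to0$. We have $A_0=d^{-1}[Z,-Z]$ for a standard Gaussian $r\times r$ matrix $Z$, and $\mathbb E\|B_0\|^2\le2r/d$.

**1. Linear growth.** Put $\beta_k=(1+K\eta\mu)^k/d$ and $\bar\beta_k=\beta_k+d^{-1/2}$. Fix a large $D$ and then a small $\beta>0$. Let $k_1=O(\eta^{-1}\log d)$ be the first $k$ with $\beta_k\ge\beta$. Stop at $k_1$, or earlier if $\|A_k\|>D\beta_k$ or $\|B_k\|>D\bar\beta_k$. Before stopping, $\|W_k\|\le2D\bar\beta_k\le1$. We use the geometric sums

$$\eta\sum_{k<k_1}\beta_k^{\,i}=O(\beta^i),\qquad\eta\sum_{k<k_1}\beta_k^{-i}=O(d^{\,i})\qquad(i>0).$$

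By Lemma C.1, the conditional means of the increments of $A_k/\beta_k$ have total norm at most

$$C_D\sum_k\eta\Big(\sqrt\delta+\frac{\eta\bar\beta_k+\bar\beta_k^3}{\beta_k}\Big)\le C_D\big(\sqrt\delta\log d+\eta\sqrt d+d^{-1/2}+\beta^2\big).$$

Their variances sum to at most $C_D\eta^2\sum_k\bar\beta_k^2/\beta_k^2\le C_D\eta d$. So, uniformly up to the stopping time,

$$\|A_k/\beta_k-[Z,-Z]\|\le C_D\beta^2+o_{\mathbb P}(1).$$

Since $\bar\beta_k$ increases, the last bound of Lemma C.1 gives, at the stopping time,

$$\mathbb E\big[\|B_k\|^2/\bar\beta_k^2\big]\le2r+C_D\beta^4+o(1),\qquad\mathbb E\|B_k\|^2\le C_D\beta^6+o(1).$$

Early stopping therefore has arbitrarily small probability for large $D$ and small $\beta$. We conclude that

$$W_{k_1}/\beta_{k_1}-([Z,-Z],0)\to0\quad\text{in probability},\tag{11}$$

when the limit in $(d,\delta)$ is followed by $\beta\to0$.

**2. Saturation.** Restrict to the event that the singular values of $Z$ lie in $[1/D,D]$, whose probability is close to one. Let $\bar U(t)$ solve

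$$\dot{\bar U}=\lambda_s(\rho^2I-\bar U\bar U^\top)\bar U,\qquad\bar U(0)=\beta_{k_1}Z .$$

By (10), $\bar W=([\bar U,-\bar U],0)$ is a gradient flow trajectory of $L$. The singular vectors of $\bar U$ are constant, and each singular value obeys

$$\varsigma(t)=\varsigma(0)e^{\mu t}\big(1+\varsigma(0)^2(e^{2\mu t}-1)/\rho^2\big)^{-1/2}.$$

Put $\beta(t)=\beta_{k_1}e^{\mu t}$ and run until $\beta(t)$ reaches a level $D_1$. For large $D_1$, the endpoint is as close to $W(R_0)$ as we wish, uniformly in small $\beta$. Until then the singular values lie in $[c\beta(t),C\beta(t)]$, and $\int\beta(t)^2dt\le C$. These constants depend on $D$ and $D_1$, but not on $\beta$.

The loss is the sum of a constant, a quadratic form with Hessian at least $-\mu I$, and a function homogeneous of degree four. On the ball $\|W-\bar W(t)\|\le c\beta(t)/2$, the columns of $A/\beta(t)$ stay away from zero. There, by homogeneity,

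$$\langle W-\bar W,\nabla L(W)-\nabla L(\bar W)\rangle\ge-\big(\mu+C\beta(t)^2\big)\|W-\bar W\|^2 .$$

Put $E_k=\|W_{k_1+k}-\bar W(K\eta k)\|^2/\beta(K\eta k)^2$. While the iterate stays in the ball, Lemma B.2 gives

$$\mathbb E[E_{k+1}\mid\text{past}]\le\big(1+C\eta\,\beta(K\eta k)^2\big)E_k+C_\beta\eta\delta .$$

The product of the factors is bounded independently of $\beta$. For $t<c^2/4$, the supermartingale maximal inequality thus bounds the conditional probability that $\max_kE_k>t$ by $C(E_0+C_\beta\delta)/t$. By (11), this is small with high probability.

Hence, at a deterministic $k_2=O(\eta^{-1}\log d)$, the iterate is as close to $W(R_0)$ as we wish, with probability as close to one as we wish. Apply the warm-start statement from $k_2$ onward. The resulting shift in slow time is $t_{k_2}=O(\delta\log d)\to0$. ∎

## D Analysis of the Limiting Flow

### D.1 Proof of Theorem 3.2

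**Part 1.** The law of $R^\top z_j$ does not depend on $R$. So $M$ is constant, and the term in (1) containing $\Pi$ vanishes. The pair $(z_i,z_j)$ is exchangeable, so $\mathbb E\langle\partial_Xh_j,h_i\rangle=\frac12\partial_X\mathbb E\langle h_i,h_j\rangle$. This identifies the potential.

We have $2\langle h_i,h_j\rangle=z_i^\top z_j+\langle|R^\top z_i|,|R^\top z_j|\rangle$. For standard Gaussians with correlation $t$, the mean product of their absolute values is

$$\psi(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big),\qquad\psi''(t)=\tfrac2\pi(1-t^2)^{-1/2}>0 .$$

Up to a positive factor and an additive constant, the potential is therefore

$$\Phi(R)=\sum_{l=1}^r\Psi\Big(\sum_\alpha R_{\alpha l}^2\,\omega_\alpha\Big),\qquad\Psi(\omega)=\sum_{(i,j)\in\mathcal I}c_{ij}\,\psi(\omega(i,j)).$$

The function $\Psi$ is strictly convex, and $(R_{\alpha l}^2)$ is doubly stochastic. Jensen's inequality gives $\Phi(R)\le\sum_\alpha\Psi(\omega_\alpha)$. Since the profiles are distinct, equality holds exactly on $\mathcal P$.

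The function $\Phi$ is real analytic on a compact manifold. So it has finitely many critical values, and every gradient trajectory converges (Łojasiewicz, 1984). A trajectory that starts above the second largest critical value converges to $\mathcal P$.

**Part 2.** Write $\omega_\alpha=\omega_*+t_\alpha\omega'$, with $\omega'\ne0$ and distinct $t_\alpha$. Put $N=R^\top\operatorname{diag}(t_\alpha)R$ and $\Psi_1(t)=\Psi(\omega_*+t\omega')$. Then $\Phi=\sum_l\Psi_1(N_{ll})$ and $\Psi_1''>0$.

Let $R\notin\mathcal P$ be critical. Since the $t_\alpha$ are distinct, $N_{ll'}\neq0$ for some $l\ne l'$. As in Jacobi's eigenvalue method, rotate columns $l$ and $l'$ by an angle $\theta$. This adds

$$N_{ll'}\sin2\theta-(N_{ll}-N_{l'l'})\sin^2\theta$$

to $N_{ll}$ and subtracts it from $N_{l'l'}$. The first derivative of $\Phi$ at $\theta=0$ is $2N_{ll'}(\Psi_1'(N_{ll})-\Psi_1'(N_{l'l'}))$. It vanishes, so $N_{ll}=N_{l'l'}$. The second derivative is then $8N_{ll'}^2\Psi_1''(N_{ll})>0$.

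Thus every critical point outside $\mathcal P$ is linearly unstable for gradient ascent. For a diffeomorphism, the points whose orbits converge to linearly unstable fixed points form a null set (Lee et al., 2019). Applied to the time-one map, this shows that $R(t)$ converges to a point of $\mathcal P$ for almost every $R_0$.

Since $R_0$ is Haar distributed, we can choose $T$ so that $W(R(T))$ is within $\gamma/2$ of $W(\mathcal P)$ with probability at least $1-\gamma/2$. Theorem 3.1 completes the proof. ∎

### D.2 Proof of Theorem 3.3

After relabeling the neurons, $R$ is the rotation by an angle $\theta$. By the symmetries of the mixture, $0$ and $\pi/4$ are equilibria, and it suffices to take $\theta(0)$ uniform on $[0,\pi/4]$.

Put $y=R^\top z$ and $g(t)=\mathbb E|t+\sigma\mathcal N(0,1)|$. Conditioning on the cluster gives

$$u:=\mathbb E|y_1y_2|=g(s\cos\theta)\,g(s\sin\theta),\qquad m:=\mathbb E|y_1|=\mathbb E|y_2|=\frac{g(s\cos\theta)+g(s\sin\theta)}2 .$$

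Since the signals are independent, $\Gamma=M+(\tau-1)\,\mathbb Eh_1\,\mathbb Eh_1^\top$. A fixed orthogonal change of basis turns $h_1$ into $(|y|,y)/\sqrt2$. In this basis $M$ and $\Gamma$ are block diagonal, and only the $|y|$ block depends on $\theta$. On its eigenvectors $(1,\pm1)$, the eigenvalues of $M$ are $(\lambda_s\pm u)/2$, and those of $\Pi$ are

$$\Pi_+=\frac{\lambda_s+u+2(\tau-1)m^2}{2(\lambda_s+u+2\kappa)},\qquad\Pi_-=\frac{\lambda_s-u}{2(\lambda_s-u+2\kappa)} .$$

Using $\|\partial_\theta R\|^2=2$ and $\|\mathbb Eh_1\|^2=m^2$, equation (1) becomes

$$8\dot\theta=(\tau-1)(m^2)'-u'\,(\Pi_+-\Pi_-).\tag{12}$$

If $\tau=1$, then $\Pi_+>\Pi_-$, because $u,\kappa>0$. For every $\sigma>0$ we have $u'>0$ on $(0,\pi/4)$ (Anonymous, 2026, Lemma D.10). Hence $\theta(t)\to0$ almost surely.

For general $\tau$, let $\sigma\to0$. Then $g(t)\to|t|$ in $C^1$ on compact sets that avoid $0$. So the field (12) converges locally uniformly on $(0,\pi/4]$ to the one with

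$$\lambda_s=s^2/2,\qquad u=\lambda_s\sin2\theta,\qquad2m^2=\lambda_s+u,\qquad\kappa=\frac{\lambda\lambda_s}{\lambda_s-\lambda}.$$

Put $\Lambda=\lambda_s+2\kappa=\lambda_s(s^2+2\lambda)/(s^2-2\lambda)$. The limiting equation is

$$8\dot\theta=\kappa u'\Big(\frac\tau{\Lambda+u}-\frac1{\Lambda-u}\Big)=\frac{\kappa u'\,[(\tau-1)\Lambda-(\tau+1)u]}{\Lambda^2-u^2}.$$

On $(0,\pi/4)$, this is positive below $\theta_*$ and negative above it.

Fix a small $\gamma'>0$. For small $\sigma$, the field (12) has the same strict signs on the compact set $\{\theta\in[\gamma',\pi/4-\gamma']:|\theta-\theta_*|\ge\gamma'\}$. After a bounded time, every trajectory started in $[\gamma',\pi/4-\gamma']$ is therefore within $2\gamma'$ of $\theta_*$, and it stays there. The remaining initial angles have probability $O(\gamma')$. Taking $\gamma'$ small and applying Theorem 3.1 completes the proof. ∎

### D.3 Proof of Proposition 5.1

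The affine functions of $h_R$ are exactly the affine functions of $(y,|y|)$, where $y=R^\top z$.

**Part 1.** The variables $y_l$ are uncorrelated with the target and with $|y|$, and the $|y_l|$ are independent. So the explained fraction is $\sum_l\tilde\psi(R_{1l})^2$, where $\tilde\psi=(\psi-\psi(0))/(1-\psi(0))$. This equals $1$ on $\mathcal P$. The power series of $\tilde\psi$ has only even powers, no constant term, and nonnegative coefficients that sum to one. Hence $0\le\tilde\psi(t)\le t^2$. The fraction is thus at most $\sum_lR_{1l}^4$, whose Haar mean is $3/(r+2)$.

**Part 2.** On $\mathcal S_{\pi/4}$, the four cluster means in the $y$ coordinates are $(\pm1,\pm1)s/\sqrt2$. Up to a global sign, the label is the product of the two signs. Draw four independent variables $y_l^\pm\sim\mathcal N(\pm s/\sqrt2,\sigma^2)$, for $l=1,2$. The four points $(y_1^\pm,y_2^\pm)$ have the four cluster laws.

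A probe's score has the form $f_1(y_1)+f_2(y_2)$. So the two points of one class have the same total score as the two points of the other class. At least one of the four is therefore misclassified, and the average error is at least $1/4$. ∎
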